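\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Lazy Training with Stochastic Gradient Langevin Dynamics:\\ Convergence without Kernel or Curvature Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

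\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) with state-dependent noise is a standard diffusion model of stochastic gradient descent. Oberweis and Cayci proved that it converges in the lazy training regime if the tangent kernel is positive definite and the noise satisfies a curvature condition involving the smallest kernel eigenvalue. They bounded the probability of leaving the regime by $\cO(\alpha^{-1})$, where $\alpha$ is the output scale. We replace both hypotheses by the step size condition $\eta\beta<2$, where $\beta$ bounds the squared norms of the per-sample Jacobians. For the squared loss and a smooth nonlinear model, we show that (i) up to the exit time, the expected risk of the last iterate is within a constant factor of the optimal ridge objective of the tangent model, with no logarithmic loss, and (ii) the exit probability is $\cO(\alpha^{-\kappa})$ for every $\kappa<1+2/(\eta\beta)$. This covers population risks and underparameterized models. When the kernel is positive definite, the bounds hold for all time, with exponential decay. The step size range, the decay rate, the exit exponent and the required order of $\alpha$ are optimal in the worst case.
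\end{abstract}

\section{Introduction}
Convergence proofs for stochastic gradient descent (SGD) on neural networks often rest on the smallest eigenvalue $\lambda^2$ of the neural tangent kernel (NTK). This is a fragile quantity. For an empirical risk with $n$ samples and bounded tangent features it is $\cO(1/n)$. It vanishes when samples outnumber parameters, and for every population risk with infinite support.

\citet{oc} studied SGLD, the diffusion approximation of SGD, under the output scaling of \citet{cob}. For an $m$-strongly convex risk, their main theorem bounds the expected optimality gap by its initial value times $e^{-m\lambda^2t}$, until the time $\tau$ at which the parameters leave a ball around their initialization. They also obtain $\bP(\tau<T)=\cO(\alpha^{-1})$. The eigenvalue enters the rate, the radius of the ball and, through a condition on the Hessian, the permitted step size. They leave the underparameterized regime open.

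We prove a convergence theorem that needs neither this eigenvalue nor the Hessian condition. Let $R$ be the risk, $h$ the model and $J$ its Jacobian at initialization. Our contributions are the following.
\begin{itemize}
\item \textbf{Last-iterate convergence for arbitrary kernels:} For the squared loss and every step size with $\eta\beta<2$, Theorem~\ref{th:main} gives
\[
\bE[R(\alpha h(\omega_t));\,t<\tau]\le C\min_z\Big\{R(Jz)+\frac{|z|^2}{2t}\Big\},\qquad 0<t\le T,
\]
where $C$ depends only on $\eta\beta$. If the tangent model can represent the target, the rate is $\cO(1/t)$, and $\alpha$ of order $\sqrt T$ suffices. The main step is to show that the expected risk of the nonconvex dynamics is monotone up to a constant factor. A weaker rate holds for all smooth convex losses.

\item \textbf{The optimal exit exponent and exponential rate:} Theorem~\ref{th:exit} improves the exit probability from $\cO(\alpha^{-1})$ to $\cO(\alpha^{-\kappa})$ for all $\kappa<1+2/(\eta\beta)$. If the kernel is non-degenerate, Theorem~\ref{th:gap} extends this to an infinite horizon and gives every exponential rate below $(2-\eta\beta)m\lambda^2$. Section~\ref{sec:sharp} contains matching examples.

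\item \textbf{Applications to neural networks:} The results apply to smooth networks of any depth and width and to any distribution of bounded inputs. For shallow $\tanh$ networks we bound the expected population risk with no stopping time.
\end{itemize}

\subsection{Related Work}
\textbf{Stochastic training with a non-degenerate kernel.} The closest works are \citet{oc} and \citet{ln}. Both apply It\^o's formula to the logarithm of the risk, and both need a Polyak--\L ojasiewicz constant that dominates a Hessian term. In the lazy scaling, both exit bounds have order $\alpha^{-1}$. For discrete SGD, \citet{aiming} obtained large step sizes under quadratic growth by tracking the distance to the solution set. We borrow that Lyapunov function in Theorem~\ref{th:gap}.

\textbf{Lazy training without eigenvalue bounds.} Comparison with a fixed reference parameter gives bounds for gradient descent and for time averages of SGD \citep{jt,rk}. Lemma~\ref{lem:avg} is an argument of this type. Another approach couples the network to a kernel method and takes the width large enough to transfer statistical rates from the latter \citep{ns,cgs,zhou}. For gradient flow, \citet{bl} showed that linearization up to time $T$ requires $\alpha$ of order $T$ in the worst case.

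\textbf{Last iterates in convex problems.} For noiseless linear least squares, \citet{varre} proved a last-iterate rate of $1/t$ up to a logarithm, and \citet{dd} removed the logarithm. Smooth convex problems are treated by \citet{attia} and, with near-optimal rates, by \citet{sk}. These results require convexity in the parameters, which fails here. Our Lemma~\ref{lem:linear} is a continuous-time counterpart of the linear result of \citet{dd}. The new step is the passage to nonlinear models in Proposition~\ref{prop:mono}.

\textbf{Diffusion models and polynomial tails.} The diffusion approximation of SGD is developed in \citet{lte}. For linear least squares, \citet{spv} prove exponential convergence with the same factor $2-\eta\beta$, for $\eta\beta<1/3$. Multiplicative noise is known to produce stationary laws with polynomial tails \citep{gsz,jkr,spv}, and \citet{gh} study large deviations of loss spikes in networks whose kernel reduces to one or two scalars. The same mechanism determines our exit exponent. Appendix~\ref{app:comp} compares our hypotheses with those of \citet{oc}.

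\subsection{Notation}
We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for operator norms and for the norm of the output space $\bF$. The adjoint and pseudoinverse of $J$ are $J^*$ and $J^\dagger$. The order $\preceq$ is the positive semidefinite order, and $|v|_Q^2=v^TQv$. The symbol $\bE_x$ averages over a sample. The symbols $\bE$ and $\bP$ refer to the training noise, with the initialization fixed. Finally, $\bE[X;E]=\bE[X\mathbf 1_E]$.

\section{Problem Setup and Stochastic Gradient Langevin Dynamics}
\subsection{Problem Setting}
Let $P$ be any distribution of samples $x$, labels included, and let $\bF=L^2(P;\bR^k)$. A model is a map $h:\bR^p\to\bF$, and $h_x(\omega)\in\bR^k$ is its prediction on $x$. As in \citet{oc}, the initialization satisfies $h(\omega_0)=0$. Given losses $\ell_x:\bR^k\to[0,\infty)$, the risk is
\[
R(g)=\bE_x[\ell_x(g_x)],\qquad g\in\bF.
\]
All functions are measurable in $x$. The \emph{squared loss} is $\ell_x(v)=\frac12|v-y_x|^2$ with $y\in\bF$. We set
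\[
J=Dh(\omega_0),\quad J_x=Dh_x(\omega_0),\quad K=JJ^*,\quad H_x=J_x^TJ_x,\quad H=J^*J=\bE_xH_x.
\]
Thus $K$ is the NTK at initialization. Our benchmark is the optimal ridge objective of the tangent model,
\begin{equation}\label{eq:A}
\cA(t)=\min_{z\in\bR^p}\Big\{R(Jz)+\frac{|z|^2}{2t}\Big\},\qquad B_t=\sqrt{2t\cA(t)}.
\end{equation}
Note that $\cA(t)\le R(0)$ and that $B_t$ is nondecreasing. If $R(Jz)=0$, then $B_t\le|z|$ for all $t$. For the squared loss, $\cA(t)=\frac12\langle y,(\Id+tK)^{-1}y\rangle$.

\subsection{Lazy Training as Stochastic Langevin Dynamics}
For an output scale $\alpha>0$ and a step size $\eta>0$, SGLD is the It\^o equation
\begin{equation}\label{eq:SDE}
d\omega_t=-\frac1\alpha Dh(\omega_t)^*\nabla R(\alpha h(\omega_t))\,dt+\frac{\sqrt\eta}{\alpha}\,\Sigma(\omega_t)^{1/2}\,dW_t.
\end{equation}
Here $W$ is a Brownian motion in $\bR^p$, and
\[
\Sigma(\omega)=\operatorname{Cov}_x\big[Dh_x(\omega)^T\nabla\ell_x(\alpha h_x(\omega))\big]
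\]
is the covariance of the stochastic gradient, as in \citet[Remark~1]{oc}. Our results hold for every weak solution, with filtration $(\mathcal F_t)$. Except in Theorem~\ref{th:L1} and Corollary~\ref{cor:snn}, it need only be defined up to the exit time below.

In the proofs we use the coordinates $\theta=\alpha(\omega-\omega_0)$ and the model $f(\theta)=\alpha h(\omega_0+\theta/\alpha)$. Then $f(0)=0$, $Df(\theta)=Dh(\omega)$, and
\begin{equation}\label{eq:theta}
d\theta_t=-Df(\theta_t)^*\nabla R(f(\theta_t))\,dt+\sqrt\eta\,\Sigma^{1/2}\,dW_t,\qquad\theta_0=0.
\end{equation}

\section{Convergence of Stochastic Gradient Langevin Dynamics without Kernel or Curvature Conditions}
The following three assumptions are in force throughout this section.

\begin{assumption}[Loss]\label{as:loss}
Each $\ell_x$ is nonnegative and convex with a $1$-Lipschitz gradient, and $R(0)<\infty$.
\end{assumption}
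\begin{assumption}[Model]\label{as:model}
There are $\beta,L>0$ and $r_0\in(0,\infty]$ such that, for almost every $x$, the Jacobian $Dh_x$ is $L$-Lipschitz and satisfies $\|Dh_x\|^2\le\beta$ on the ball $|\omega-\omega_0|\le r_0$.
\end{assumption}
\begin{assumption}[Step size]\label{as:step}
$\gamma:=2-\eta\beta>0$.
\end{assumption}

The constant $1$ in Assumption~\ref{as:loss} is a normalization. An $M$-smooth loss is covered by replacing $(\ell,\eta,t)$ with $(\ell/M,M\eta,Mt)$. We use the standard consequence $|\nabla\ell_x|^2\le2\ell_x$. It implies that $\sqrt{2\ell_x}$ is $1$-Lipschitz, and hence
\begin{equation}\label{eq:sqrt}
\sqrt{2R(g')}\le\sqrt{2R(g)}+\|g'-g\|,\qquad R(g')\le2R(g)+\|g'-g\|^2.
\end{equation}

Given a horizon $T>0$ and $c\in(0,1]$, call a radius $r$ \emph{$(c,T)$-admissible} if
\[
0<r\le\min\Big\{\frac{r_0}{3},\frac{c}{L\sqrt T}\Big\}.
\]
Thus $T^{-1/2}$ takes the place of $\lambda$ in the usual radius $\lambda/L$. For such a radius, define
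\[
\tau=\inf\{t\ge0:|\omega_t-\omega_0|\ge r\},\qquad \cR(t)=\bE[R(\alpha h(\omega_t));\,t<\tau].
\]
We abbreviate
\[
\rho=\alpha r,\qquad\delta=Lr,\qquad\gamma_\kappa=2-(\kappa-1)\eta\beta,\qquad\kappa_\star=1+\frac{2}{\eta\beta}.
\]
Then $\delta\sqrt T\le c$, $\gamma_2=\gamma$ and $\kappa_\star>2$. Also, $\gamma_\kappa>0$ exactly when $\kappa<\kappa_\star$.

The first lemma controls the distance to a reference point. Its convexity estimate, which combines cocoercivity with Young's inequality to cover all of $\eta\beta<2$, follows \citet{attia}.

\begin{lemma}[Drift inequality]\label{lem:drift}
Let $|\theta|\le\rho$, $|z|\le3\rho$, $w\ge0$, $\kappa\ge2$ and $b>0$. Put
\[
V=|\theta-z|^2+w,\qquad\Gamma=\|\nabla R(f(\theta))\|^2,\qquad I=\langle\nabla R(f(\theta)),f(\theta)-f(z)\rangle.
\]
The generator $\mathcal G$ of \eqref{eq:theta} satisfies
\begin{equation}\label{eq:drift}
\mathcal GV^{\kappa/2}\le\frac\kappa2V^{\kappa/2-1}\Big(\Phi+\frac{4\delta^2}{b}|\theta-z|^2\Big),\qquad\Phi:=-2I+(2-\gamma_\kappa+b)\Gamma.
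\end{equation}
Moreover,
\begin{align}
\Phi&\le-2(\gamma_\kappa-a-b)R(f(\theta))+\frac2aR(f(z))&&\text{if }0<a\le1\text{ and }\gamma_\kappa-a-b\le1,\label{eq:phi1}\\
\Phi&\le-(\gamma_\kappa-b)I&&\text{if }R(f(z))=0.\label{eq:phi2}
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The function $V^{\kappa/2}$ is $C^2$ in $\theta$, with Hessian at most $\kappa(\kappa-1)V^{\kappa/2-1}\Id$. Since $\Tr\Sigma\le\beta\Gamma$, the second-order part of $\mathcal GV^{\kappa/2}$ is at most $\frac\kappa2V^{\kappa/2-1}(2-\gamma_\kappa)\Gamma$. For the first-order part, $Df$ is $(L/\alpha)$-Lipschitz and $|\theta-z|\le4\rho$, so
\[
\|f(\theta)-f(z)-Df(\theta)(\theta-z)\|\le\frac{L}{2\alpha}|\theta-z|^2\le2\delta|\theta-z|.
\]
Consequently,
\[
-2\langle\nabla R(f(\theta)),Df(\theta)(\theta-z)\rangle\le-2I+4\delta|\theta-z|\sqrt\Gamma\le-2I+b\Gamma+\frac{4\delta^2}{b}|\theta-z|^2.
\]
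This proves \eqref{eq:drift}. For $v,v'\in\bR^k$ and $0<a\le1$, convexity and smoothness give
\begin{align*}
\langle\nabla\ell_x(v),v-v'\rangle&\ge\ell_x(v)-\ell_x(v')+\tfrac12|\nabla\ell_x(v)-\nabla\ell_x(v')|^2\\
&\ge\ell_x(v)-\ell_x(v')+\tfrac{1-a}2|\nabla\ell_x(v)|^2-\tfrac{1-a}{2a}|\nabla\ell_x(v')|^2.
\end{align*}
Using $|\nabla\ell_x(v')|^2\le2\ell_x(v')$ and averaging, we obtain
\[
I\ge R(f(\theta))+\tfrac{1-a}{2}\Gamma-\tfrac1aR(f(z)).
\]
Thus $\Phi\le-2R(f(\theta))+(1+a+b-\gamma_\kappa)\Gamma+\frac2aR(f(z))$, and $\Gamma\le2R(f(\theta))$ gives \eqref{eq:phi1}. If $R(f(z))=0$, letting $a\downarrow0$ gives $I\ge\Gamma$, and hence \eqref{eq:phi2}.
\end{proof}

All coefficients are bounded before $\tau$. The stochastic integrals that arise when we apply this lemma to the stopped process are therefore martingales.

\begin{lemma}[Time averages]\label{lem:avg}
For $\eps\in(0,1]$ there is $c=c(\eps,\eta\beta)>0$ with the following property. If $r$ is $(c,T)$-admissible, $0\le s\le t\le s+T$, and $z$ is $\mathcal F_s$-measurable with $|z|\le3\rho$, then
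\begin{multline}\label{eq:energy}
\frac1\gamma\bE[|\theta_{t\wedge\tau}-z|^2;\,s<\tau]+\int_s^t\cR(s')\,ds'\\
\le\frac{4(1+\eps)}{\gamma^2}\,\bE\Big[\tfrac12|\theta_s-z|^2+(t-s)R(f(z));\,s<\tau\Big].
\end{multline}
In particular,
\begin{equation}\label{eq:disp}
\bE|\theta_{t\wedge\tau}-\theta_{s\wedge\tau}|^2\le\frac8\gamma(t-s)\cR(s).
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Apply \eqref{eq:drift} and \eqref{eq:phi1} with $\kappa=2$, $w=0$, $a=\gamma/2$ and $b=\eps'\gamma/2$, where $0<\eps'<1$. With $\nu=8\delta^2/(\eps'\gamma)$, this gives
\[
\mathcal GV\le-(1-\eps')\gamma R(f(\theta))+\frac4\gamma R(f(z))+\nu V.
\]
By It\^o's formula for $e^{-\nu(t-s)}V(\theta_t)$, stopped at $\tau$, the left side of \eqref{eq:energy} is at most
\[
\frac{e^{\nu T}}{1-\eps'}\,\bE\Big[\frac1\gamma|\theta_s-z|^2+\frac4{\gamma^2}(t-s)R(f(z));\,s<\tau\Big].
\]
We have $1/\gamma\le2/\gamma^2$ and $\nu T\le8c^2/(\eps'\gamma)$. Choosing $\eps'$ and then $c$ small proves \eqref{eq:energy}. For \eqref{eq:disp}, take $z=\theta_{s\wedge\tau}$.
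\end{proof}

To pass from time averages to the last iterate, we must know how much noise injected at one time contributes to the risk at a later time. For the tangent model, this is described by the matrix $Q$ below.

\begin{lemma}[Propagation of noise in the tangent model]\label{lem:linear}
Let $\eta'>0$ satisfy $\gamma':=2-\eta'\beta>0$. For symmetric $p\times p$ matrices $X$, define $\cL X=-HX-XH+\eta'\bE_x[H_xXH_x]$, and let $Q(t)=e^{t\cL}H$. Then $Q(t)\succeq0$ and
\[
\int_0^\infty Q(t)\,dt\preceq\frac1{\gamma'}\Id,\qquad\|Q(t)\|\le\min\Big\{\beta,\frac5{\gamma'^2t}\Big\}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The maps $X\mapsto e^{-tH}Xe^{-tH}$ and $X\mapsto\bE_x[H_xXH_x]$ preserve the semidefinite order. By the Duhamel series, so does $e^{t\cL}$. Since $H_x^2\preceq\beta H_x$, we have $\cL\,\Id\preceq-\gamma'H$, and therefore
\[
e^{t\cL}\Id+\gamma'\int_0^tQ(s)\,ds\preceq\Id.
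\]
Together with $H\preceq\beta\,\Id$, this proves everything except the bound of order $1/t$.

Fix a unit vector $v$ and put $\psi_x(a)=H_xe^{-aH}v$. From $\bE_xH_x^2\preceq\beta H$ and the spectral theorem,
\[
\bE_x\int_0^\infty|\psi_x|^2\,da\le\frac\beta2,\qquad\bE_x\int_0^\infty a^2|\psi_x'|^2\,da\le\frac\beta4.
\]
The derivative of $a\psi_x\psi_x^T$ is at most $2\psi_x\psi_x^T+a^2\psi_x'(\psi_x')^T$. Hence, for all $a\ge0$,
\[
a\,\psi_x(a)\psi_x(a)^T\preceq N_x:=\int_0^\infty\big(2\psi_x\psi_x^T+s^2\psi_x'(\psi_x')^T\big)\,ds,\qquad\bE_x\Tr N_x\le\frac{5\beta}4.
\]
Duhamel's formula reads
\[
v^TQ(t)v=v^THe^{-2tH}v+\eta'\,\bE_x\int_0^t|\psi_x(t-s)|^2_{Q(s)}\,ds.
\]
Multiply by $t$, and write $t=s+(t-s)$ inside the integral. In the first part, bound $sQ(s)$ by its norm. In the second, use $(t-s)|\psi_x(t-s)|^2_{Q(s)}\le\Tr(N_xQ(s))$ and the bound on $\int Q$. With $S(t)=\sup_{s\le t}s\|Q(s)\|<\infty$, we obtain
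\[
S(t)\le\frac1{2e}+\frac{\eta'\beta}2S(t)+\frac{5\eta'\beta}{4\gamma'}\le\Big(1-\frac{\gamma'}2\Big)S(t)+\frac5{2\gamma'}.
\]
Thus $S(t)\le5/\gamma'^2$.
\end{proof}

The next result is the central estimate of the paper.

\begin{proposition}[Approximate monotonicity of the risk]\label{prop:mono}
Consider the squared loss. For $\eps\in(0,1]$ there is $c=c(\eps,\eta\beta)>0$ such that, for every $(c,T)$-admissible $r$ and all $0\le t_0\le t_1\le t_0+T$,
\[
\cR(t_1)\le(1+\eps)\Big(1+\frac{1100\,\eta\beta}{\gamma^3}\Big)\cR(t_0).
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:mono}]
The nonlinear errors are integrated against kernels of size $1/s$, so bounding them by their magnitude would lose logarithms. We show instead that they are H\"older continuous in time, which makes these integrals converge.

We may assume $\bP(t_0<\tau)>0$. Condition on $\{t_0<\tau\}$ and shift time so that $t_0=0$. In this proof, $\theta_0$ is thus a random point with $|\theta_0|<\rho$. Write $\tn X=(\bE\|X\|^2)^{1/2}$ under the conditioned measure. Take $c$ small enough for \eqref{eq:disp}, and set $\delta_1=\delta\sqrt{2/\gamma}\ge\delta$ and $c_1=c\sqrt{2/\gamma}$.

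\emph{Step 1: Decomposition of the residual.} Let $u_0=f(\theta_0)-y$, and define
\begin{gather*}
q_t=f(\theta_{t\wedge\tau})-f(\theta_0)-J(\theta_{t\wedge\tau}-\theta_0),\\
g_t=\mathbf 1_{t<\tau}\,(Df(\theta_t)-J)^*(f(\theta_t)-y),\qquad\sigma_t=\mathbf 1_{t<\tau}\,\Sigma(\omega_t)^{1/2}.
\end{gather*}
These processes are bounded. Extend $q$ and $g$ by zero to negative times. Let $u$ solve the linear equation
\[
u_t=u_0+q_t-\int_0^t(Ku_s+Jg_s)\,ds+\sqrt\eta\,J\int_0^t\sigma_s\,dW_s.
\]
By \eqref{eq:theta}, $f(\theta_t)-y$ solves the same equation up to $\tau$. Hence $u_t=f(\theta_t)-y$ for $t\le\tau$. Variation of constants and $e^{-tK}J=Je^{-tH}$ give
\begin{equation}\label{eq:decomp}
u_t=v_t+JZ_t,\qquad v_t=e^{-tK}u_0+w_t,\qquad Z_t=\sqrt\eta\int_0^te^{-(t-s)H}\sigma_s\,dW_s,
\end{equation}
where
\[
w_t=q_t-\int_0^\infty Ke^{-aK}q_{t-a}\,da-\int_0^\infty e^{-aK}Jg_{t-a}\,da.
\]
The number $U=\sup_{t\le T}\tn{u_t}$ is finite. Since $\|Df-J\|\le\delta$ on the ball of radius $\rho$, inequality \eqref{eq:disp} yields
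\begin{equation}\label{eq:qg}
\tn{g_t}\le\delta_1U,\qquad\tn{q_t-q_s}\le2\delta_1U\sqrt{t-s}\qquad(s\le t\le T).
\end{equation}

\emph{Step 2: Regularity in time.} This is the classical H\"older estimate for analytic semigroups (see \citealp{lunardi}), which we prove in the form needed. By the spectral theorem,
\[
\|Ke^{-aK}\|\le a^{-1},\qquad\|e^{-aK}J\|\le\tfrac12a^{-1/2},\qquad\|Ke^{-aK}J\|\le\tfrac12a^{-3/2}.
\]
Fix $0<s\le t\le T$ and put $\Delta_a=q_a-q_{a-s}$. The contribution of $q$ to $w_t-w_{t-s}$ is
\[
e^{-tK}\Delta_t+\int_0^tKe^{-aK}(\Delta_t-\Delta_{t-a})\,da.
\]
By \eqref{eq:qg}, $\tn{\Delta_t}\le2\delta_1U\sqrt s$ and $\tn{\Delta_t-\Delta_{t-a}}\le4\delta_1U\sqrt{a\wedge s}\le4\delta_1U(as)^{1/4}$. So this contribution has norm at most $18\delta_1U(ts)^{1/4}$. The contribution of $g$ has norm at most
\begin{multline*}
\delta_1U\Big(\int_0^s\|e^{-aK}J\|\,da+\int_0^\infty\|(e^{-(a+s)K}-e^{-aK})J\|\,da\Big)\\
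\le\delta_1U\Big(\sqrt s+\int_0^\infty\big(a^{-1/2}-(a+s)^{-1/2}\big)\,da\Big)=3\delta_1U\sqrt s.
\end{multline*}
As $\delta_1\sqrt t\le c_1$, we conclude that $\tn{w_t-w_{t-s}}\le21c_1U(s/t)^{1/4}$. Taking $s=t$ gives $\tn{w_t}\le21c_1U$. Also $\|e^{-tK}-e^{-(t-s)K}\|\le s/t$, because $0\le\xi^{1-s/t}-\xi\le s/t$ for $\xi\in(0,1]$. With $M=\tn{u_0}+21c_1U$, it follows that
\begin{equation}\label{eq:holder}
\tn{v_t}\le M,\qquad\tn{v_t-v_{t-s}}\le M(s/t)^{1/4}.
\end{equation}

\emph{Step 3: The stochastic term.} Let $Q$ be given by Lemma~\ref{lem:linear} with $\eta'=(1+\gamma/4)\eta$, so that $\gamma'\ge\gamma/2$. For $s<\tau$, the stochastic gradient is
\[
Df_x(\theta_s)^Tu_s(x)=H_xZ_s+J_x^Tv_s(x)+(Df_x(\theta_s)-J_x)^Tu_s(x).
\]
A covariance is at most the corresponding second moment. Young's inequality and $2(1+4/\gamma)\le12/\gamma$ therefore give, for every $X\succeq0$,
\[
\eta\Tr(X\sigma_s\sigma_s^T)\le\eta'\,\bE_x|H_xZ_s|_X^2+\frac{12\eta}\gamma\Big(\bE_x|J_x^Tv_s(x)|_X^2+\delta^2\|X\|\|u_s\|^2\Big).
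\]
This also holds for $s\ge\tau$, where the left side vanishes. For fixed $t\le T$, the drift of $s\mapsto Z_s^TQ(t-s)Z_s$ equals
\[
\eta\Tr\big(Q(t-s)\sigma_s\sigma_s^T\big)-\eta'\,\bE_x|H_xZ_s|^2_{Q(t-s)}.
\]
Its stochastic integral is a martingale, since $\sigma$ is bounded. Using $Q(0)=H$ and $\|Q\|\le\beta$, we obtain
\[
\tn{JZ_t}^2\le\frac{12\eta}\gamma\Big(\int_0^t\bE\,\bE_x|J_x^Tv_{t-s}(x)|^2_{Q(s)}\,ds+\beta c_1^2U^2\Big).
\]
Split $v_{t-s}=v_t+(v_{t-s}-v_t)$. The first term does not depend on $s$, so the bound on $\int Q$ applies to it. For the second, use $\|Q(s)\|\le20/(\gamma^2s)$ and \eqref{eq:holder}. The integral is then at most
\[
\frac{4\beta M^2}\gamma+\frac{40\beta M^2}{\gamma^2}\int_0^t\Big(\frac st\Big)^{1/2}\frac{ds}s\le\frac{88\beta M^2}{\gamma^2}.
\]
Since $c_1^2U^2\le M^2/441\le M^2/\gamma^2$, we arrive at $\tn{JZ_t}^2\le\chi M^2$, where $\chi=1100\,\eta\beta/\gamma^3$.

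\emph{Step 4: Closing the estimate.} We have $\bE[Z_t\mid\mathcal F_0]=0$, so $JZ_t$ is orthogonal to $e^{-tK}u_0$ in mean square. By \eqref{eq:decomp},
\[
U\le\big(\tn{u_0}^2+\chi M^2\big)^{1/2}+21c_1U\le\sqrt{1+\chi}\,\big(\tn{u_0}+42c_1U\big).
\]
For small $c$, the last term can be absorbed, giving $U^2\le(1+\eps)(1+\chi)\tn{u_0}^2$. Finally, $R(f(\theta_t))=\frac12\|u_t\|^2$ on $\{t<\tau\}$. Undoing the conditioning proves the claim.
\end{proof}

\begin{theorem}[Convergence of SGLD for an arbitrary kernel]\label{th:main}
Let Assumptions~\ref{as:loss}--\ref{as:step} hold and let $\eps\in(0,1]$. There is $c=c(\eps,\eta\beta)>0$ such that the following holds for every $T>0$, every $(c,T)$-admissible $r$, every $\alpha\ge2B_T/r$ and all $0<t\le T$.
\begin{enumerate}
\item[(i)] For the squared loss,
\[
\cR(t)\le(1+\eps)\,C_\star\,\cA(t),\qquad C_\star:=\frac4{\gamma^2}\Big(1+\frac{1100\,\eta\beta}{\gamma^3}\Big).
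\]
\item[(ii)] For every loss satisfying Assumption~\ref{as:loss},
\[
\cR(t)\le96\,\gamma^{-3}(1+\beta t)^{1-\gamma^2/4+\eps}\,\cA(t).
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $z$ attain the minimum in \eqref{eq:A}. Then $|z|\le B_t\le\rho/2$, so $\|f(z)-Jz\|\le\delta|z|/2$. By \eqref{eq:sqrt} and the triangle inequality in $\bR^2$,
\begin{equation}\label{eq:comp}
\big(|z|^2+2tR(f(z))\big)^{1/2}\le\big(1+\tfrac12\delta\sqrt t\big)B_t.
\end{equation}
Insert this in \eqref{eq:energy} with $s=0$. For any prescribed $\eps'\in(0,1]$ and sufficiently small $c$, we get
\begin{equation}\label{eq:avg}
\frac1t\int_0^t\cR(s)\,ds\le\frac{4(1+\eps')}{\gamma^2}\cA(t).
\end{equation}
For (i), apply Proposition~\ref{prop:mono} with $\eps'$ and $t_1=t$, and average over $t_0\in[0,t]$. Then use \eqref{eq:avg}, with $(1+\eps')^2=1+\eps$.

For (ii) we use suffix averaging, as in \citet{sz}. Put $C_0=4(1+\eps)/\gamma^2>1$ and $\Psi(a)=\int_{t-a}^t\cR(s)\,ds$. Inequality \eqref{eq:energy} with $s=t-a$ and $z=\theta_{s\wedge\tau}$ gives $\Psi(a)\le C_0a\Psi'(a)$ for almost every $a$. Thus $a^{-1/C_0}\Psi(a)$ is nondecreasing on $(0,t]$. Take $a=\min\{t,1/\beta\}$. For $s\in[t-a,t]$, inequalities \eqref{eq:sqrt} and \eqref{eq:disp} give
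\[
\cR(t)\le2\cR(s)+\beta\,\bE|\theta_{t\wedge\tau}-\theta_{s\wedge\tau}|^2\le\frac{12}\gamma\cR(s).
\]
Averaging over these $s$,
\[
\cR(t)\le\frac{12}\gamma\frac{\Psi(a)}a\le\frac{12}\gamma(1+\beta t)^{1-1/C_0}\frac{\Psi(t)}t.
\]
Now apply \eqref{eq:avg} and $1-1/C_0\le1-\gamma^2/4+\eps$.
\end{proof}

\begin{remark}[Scaling and underparameterization]
When $r=c/(L\sqrt T)$ is admissible, the condition on the scale reads $\alpha\ge(2/c)LB_T\sqrt T$. This has order $\sqrt T$ if $R(Jz)=0$ for some $z$, and order at most $T$ in general. For the squared loss and an underparameterized model, let $z^\star$ minimize $R(Jz)$. Then (i) gives
\[
\cR(t)\le(1+\eps)C_\star\Big(R(Jz^\star)+\frac{|z^\star|^2}{2t}\Big),
\]
and $C_\star=1+\cO(\eta\beta)$ as $\eta\beta\to0$. No condition on the rank of $Dh$ is needed. In (ii), note that $1-\gamma^2/4<\min\{1,\eta\beta\}$.
\end{remark}

We next bound the probability of the event that Theorem~\ref{th:main} excludes.

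\begin{theorem}[Exit probability]\label{th:exit}
Let Assumptions~\ref{as:loss}--\ref{as:step} hold, let $r$ be $(1,T)$-admissible, and let $2\le\kappa<\kappa_\star$. Then, for every $\alpha>0$,
\[
\bP(\tau\le T)\le\Big(\frac{3e^{4/\gamma_\kappa}B_T}{\alpha r}\Big)^{\kappa}.
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:exit}]
The bound is trivial unless $\rho\ge2B_T$. Let $z$ attain the minimum in $\cA(T)$, so that $|z|\le\rho/2$. Set $V=|\theta-z|^2+2TR(f(z))$. By \eqref{eq:comp}, $V(0)^{1/2}\le\frac32B_T$. Apply \eqref{eq:drift} and \eqref{eq:phi1} with $a=b=\gamma_\kappa/2$. Since $\delta^2\le1/T$,
\[
\mathcal GV^{\kappa/2}\le\frac\kappa2V^{\kappa/2-1}\,\frac{4R(f(z))+8\delta^2|\theta-z|^2}{\gamma_\kappa}\le\frac{4\kappa}{\gamma_\kappa T}V^{\kappa/2}.
\]
Gr\"onwall's inequality gives $\bE V(\theta_{T\wedge\tau})^{\kappa/2}\le e^{4\kappa/\gamma_\kappa}(\frac32B_T)^\kappa$. On $\{\tau\le T\}$ we have $V(\theta_\tau)^{1/2}\ge\rho/2$, and Markov's inequality finishes the proof.
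\end{proof}

For example, if $\eta\beta\le1$, the choice $\kappa=1+1/(\eta\beta)$ gives the bound $(3e^4B_T/(\alpha r))^{1+1/(\eta\beta)}$. At a fixed large scale, the exit probability is thus exponentially small in $1/\eta$.

With a non-degenerate kernel, the preceding estimates can be repeated on consecutive time windows. The following assumption is used only where it is named.

\begin{assumption}[Non-degenerate case]\label{as:gap}
The space $\bF_0=\operatorname{range}J$ is nonzero and contains $h(\omega)$ whenever $|\omega-\omega_0|\le r_0$. There are $h^\star\in\bF_0$ and $m\in(0,1]$ such that $R(h^\star)=0$ and $\langle\nabla R(g),g-h^\star\rangle\ge m\|g-h^\star\|^2$ for all $g\in\bF_0$.
\end{assumption}

In this case, let $\lambda$ be the smallest nonzero singular value of $J$, and let $B=|J^\dagger h^\star|\le\|h^\star\|/\lambda$. For the squared loss on a finite training set with a positive definite NTK, the assumption holds with $\bF_0=\bF$, $h^\star=y$, $m=1$ and $\lambda^2=\lambda_{\min}(K)$.

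\begin{theorem}[Convergence for all time]\label{th:gap}
Let Assumptions~\ref{as:loss}--\ref{as:gap} hold, let $\eps\in(0,\frac12]$, and let $2\le\kappa<\kappa_\star$. There is $c=c(\eps,\kappa,\eta\beta)>0$ such that the following holds whenever $0<r\le\min\{r_0/3,\,c\sqrt m\,\lambda/L\}$ and $\alpha\ge2B/r$.
\begin{enumerate}
\item[(i)] For all $t\ge0$, $\ \cR(t)\le2\beta B^2\exp\big(-(1-\eps)\gamma m\lambda^2t\big)$.
\item[(ii)] For the squared loss (with $m=1$) and all $t>0$,
\[
\cR(t)\le C\cA(t)\exp\big(-(1-\eps)\gamma\lambda^2t\big),\qquad C=C(\eps,\eta\beta).
\]
\item[(iii)] We have
\[
\bP(\tau<\infty)\le\frac{28}{\gamma_\kappa}\Big(\frac{40B}{\gamma_\kappa\,\alpha r}\Big)^\kappa.
\]
Almost surely on $\{\tau=\infty\}$, $\omega_t$ converges to a point of zero risk.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:gap}]
Set $T=1/(m\lambda^2)$, so that $r$ is $(c,T)$-admissible and $\delta\le c\lambda$. Assume $c\le1/6$. Define the compact set $S=\{z:|z|\le3\rho,\ f(z)=h^\star\}$ and the distance $d(\theta)=\operatorname{dist}(\theta,S)$. We first claim that, for $|\theta|\le\rho$,
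\begin{equation}\label{eq:eb}
d(\theta)\le\varrho(\theta):=\frac{|J^\dagger(f(\theta)-h^\star)|}{1-3c}\le\frac{\|f(\theta)-h^\star\|}{(1-3c)\lambda}.
\end{equation}
Suppose $\varrho(\theta)\le2\rho$. On the closed ball of radius $\varrho(\theta)$ in $\operatorname{range}J^*$, consider the map $v\mapsto v-J^\dagger(f(\theta+v)-h^\star)$. Its derivative $J^\dagger(J-Df(\theta+v))$ has norm at most $3\delta/\lambda\le3c$. It is therefore a contraction of that ball into itself. Since $J^\dagger$ is injective on $\bF_0$, the fixed point satisfies $\theta+v\in S$, which proves \eqref{eq:eb} in this case. In particular, $d(0)\le2B\le\rho$. Hence $d(\theta)\le2\rho$ whenever $|\theta|\le\rho$, and this settles the case $\varrho(\theta)>2\rho$.

For $z\in S$, Assumption~\ref{as:gap} and \eqref{eq:eb} give $I\ge(1-3c)^2d(\theta)^2/T$. Use \eqref{eq:drift} and \eqref{eq:phi2} with $w=0$ and $b=\eps\gamma_\kappa/2$. As $|\theta-z|\ge d(\theta)$, we get
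\begin{equation}\label{eq:gapdrift}
\mathcal G|\theta-z|^\kappa\le\nu_1|\theta-z|^\kappa-\nu_2d(\theta)^\kappa,\qquad\nu_1=\frac{4\kappa c^2}{\eps\gamma_\kappa T},\quad\nu_2=\frac{\kappa\gamma_\kappa}{2T}\Big(1-\frac\eps2\Big)(1-3c)^2.
\end{equation}
Let $\varphi(t)=e^{-\nu_1t}\bE[d(\theta_t)^\kappa;\,t<\tau]$. For $s<t$, apply \eqref{eq:gapdrift} on $[s,t]$, with $z$ a measurably chosen point of $S$ nearest to $\theta_{s\wedge\tau}$. This gives $\varphi(t)+\nu_2\int_s^t\varphi\le\varphi(s)$. So $\varphi$ is nonincreasing, and $(1+\nu_2(t-s))\varphi(t)\le\varphi(s)$. Iterating over finer and finer partitions yields $\varphi(t)\le e^{-\nu_2t}\varphi(0)$. For small $c$, we therefore have $\nu_1T\le1$ and
\begin{equation}\label{eq:distdecay}
\bE[d(\theta_t)^\kappa;\,t<\tau]\le(2B)^\kappa\exp\Big(-\frac{(1-\eps)\kappa\gamma_\kappa t}{2T}\Big).
\end{equation}
Decrease $c$ so that \eqref{eq:distdecay} also holds with $(\kappa,\eps)$ replaced by $(2,\eps/2)$. Then (i) follows from $R(f(\theta))\le\frac\beta2d(\theta)^2$.

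For (ii), note that $B_T\le B$. For $t\le T$ the claim follows from Theorem~\ref{th:main}(i). For $t>T$, average Proposition~\ref{prop:mono} over $t_0\in[t-T,t]$. Then apply \eqref{eq:energy} with $s=t-T$ and $z\in S$ nearest to $\theta_{s\wedge\tau}$. With constants depending only on $\eta\beta$,
\[
\cR(t)\le\frac{C'}T\,\bE[d(\theta_{t-T})^2;\,t-T<\tau]\le C''\lambda^2B^2e^{-(1-\eps/2)\gamma\lambda^2t}.
\]
For these $t$ we have $\Id+tK\preceq2tK$ on $\bF_0$, so $B^2\le4t\cA(t)$. The resulting factor $\lambda^2t$ is absorbed by $e^{-\eps\gamma\lambda^2t/2}$.

For (iii), let $z_j\in S$ be nearest to $\theta_{jT\wedge\tau}$, and set
\[
Y_j=\mathbf 1_{jT<\tau}\sup_{jT\le t\le(j+1)T}|\theta_{t\wedge\tau}-z_j|,\qquad\zeta=e^{-\gamma_\kappa/8},\qquad\rho_j=\frac\rho2(1-\zeta)\zeta^j\qquad(j\ge0).
\]
By \eqref{eq:gapdrift}, $\mathbf 1_{jT<\tau}\,e^{-\nu_1(t-jT)}|\theta_{t\wedge\tau}-z_j|^\kappa$ is a nonnegative supermartingale for $t\ge jT$. The maximal inequality, \eqref{eq:distdecay} and $\eps\le\frac12$ give
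\[
\bP(Y_j\ge\rho_j)\le e\Big(\frac{2B\zeta^{2j}}{\rho_j}\Big)^\kappa\le e\Big(\frac{4B}{\rho(1-\zeta)}\Big)^\kappa\zeta^j.
\]
If $\tau<\infty$, then $\rho\le2\sum_jY_j$. Since $2\sum_j\rho_j=\rho$, some $Y_j$ is then at least $\rho_j$. Summing over $j$ and using $1-\zeta\ge\gamma_\kappa/10$ proves the probability bound. By the Borel--Cantelli lemma, $\sum_jY_j<\infty$ almost surely. On $\{\tau=\infty\}$ the path therefore converges, and its limit lies in $S$ because $d(\theta_{jT})\le Y_j$.
\end{proof}

Removing the stopping time requires some information about the model outside the ball. Either of two conditions suffices. The second is a global form of the curvature condition in \citet{oc}.

\begin{theorem}[$L^1$-convergence of SGLD]\label{th:L1}
Let Assumptions~\ref{as:loss}--\ref{as:step} hold, let $r$ be $(1,T)$-admissible, and let the solution of \eqref{eq:SDE} exist for all time.
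\begin{enumerate}
\item[(a)] If $\|h(\omega)\|\le\bar h$ on $\bR^p$, then
\[
\bE R(\alpha h(\omega_t))\le\cR(t)+(2R(0)+\alpha^2\bar h^2)\,\bP(\tau\le t).
\]
\item[(b)] If $R(\alpha h(\cdot))$ is $C^2$ and $\frac{\eta}{2\alpha^2}\Tr(\Sigma\nabla^2_\omega R(\alpha h))\le\mu R(\alpha h)$ on $\bR^p$, with $\mu\ge0$ independent of $\alpha$, then
\[
\bE R(\alpha h(\omega_t))\le\cR(t)+e^{\mu t}(2R(0)+\alpha^2\beta r^2)\,\bP(\tau\le t).
\]
\end{enumerate}
In both cases, for $t\le T$ and every $2\le\kappa<\kappa_\star$, the last term is $\cO(\alpha^{2-\kappa})$ as $\alpha\to\infty$. In case (a), under the hypotheses of Theorem~\ref{th:gap}, this holds uniformly over $t\ge0$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:L1}]
We must bound $\bE[R(\alpha h(\omega_t));\tau\le t]$. In case (a), \eqref{eq:sqrt} gives $R(\alpha h)\le2R(0)+\alpha^2\bar h^2$. In case (b), It\^o's formula shows that $e^{-\mu t}R(\alpha h(\omega_t))$ is a nonnegative local supermartingale, and hence a supermartingale. By optional stopping, the expectation is at most $e^{\mu t}\bE[R(\alpha h(\omega_\tau));\tau\le t]$. Now use \eqref{eq:sqrt} and $\|h(\omega_\tau)\|^2\le\beta r^2$. The last assertions follow from Theorems~\ref{th:exit} and~\ref{th:gap}(iii).
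\end{proof}

We close the section with neural networks. A sample $x$ now consists of an input $\xi_x\in\bR^d$ and a label $y_x$.

\begin{corollary}[Risk convergence for shallow neural networks]\label{cor:snn}
Consider the squared loss, inputs with $|\xi_x|\le1$, and the centered network
\[
h_x(\omega)=\frac1{\sqrt N}\sum_{j=1}^Nc_j\big(\tanh(\omega_j^T\xi_x)-\tanh(\omega_{0,j}^T\xi_x)\big)
\]
with fixed output weights $|c_j|\le1$. Let $\eta<2$ and $2\le\kappa<1+2/\eta$. There is $C=C(\eta,\kappa)$ such that, for every $P$, $N$, $\omega_0$, $\alpha$ and $t>0$,
\[
\bE R(\alpha h(\omega_t))\le C\cA(t)+C\big(R(0)+\alpha^2N\big)\Big(\frac{tB_t^2}{\alpha^2N}\Big)^{\kappa/2}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:snn}.
\end{proof}

\begin{corollary}[Risk convergence for deep neural networks]\label{cor:dnn}
Let $h$ be a centered feedforward network of any depth and widths, with $C^2$ activations and bounded inputs. Let the loss satisfy Assumption~\ref{as:loss}, and suppose that $\eta\operatorname{ess\,sup}_x\|J_x\|^2<2$. Then Theorems~\ref{th:main} and~\ref{th:exit} apply, with $\beta$ as close to $\operatorname{ess\,sup}_x\|J_x\|^2$ as desired. Theorem~\ref{th:gap} applies if Assumption~\ref{as:gap} also holds.
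\end{corollary}
\begin{proof}
See Appendix~\ref{app:dnn}.
\end{proof}

\section{Sharpness Results}\label{sec:sharp}
Two examples show that the bounds cannot be improved under our assumptions. Both use the squared loss, $p=k=1$, $\omega_0=0$ and two samples.

\begin{proposition}[Step size, rate and exit exponent]\label{prop:gbm}
Give the samples probabilities $\pi$ and $1-\pi$, where $0<\pi<1$. Let $h(\omega)=(\sqrt\beta\,\omega,0)$ and $y=(\sqrt\beta,0)$. Assumptions~\ref{as:loss}, \ref{as:model} and~\ref{as:gap} hold with $r_0=\infty$, any $L>0$, $m=B=1$ and $\lambda^2=\pi\beta$. For all $\eta,r>0$,
\[
\lim_{\alpha\to\infty}\cR(t)=R(0)\exp\big(-(2-(1-\pi)\eta\beta)\lambda^2t\big).
\]
Moreover, if $\alpha r>1$, then
\[
\bP(\tau<\infty)=(1+\alpha r)^{-\kappa_\pi},\qquad\kappa_\pi=1+\frac2{(1-\pi)\eta\beta}.
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:gbm}]
The stochastic gradient has mean $\pi\beta(\theta-1)$ and variance $\pi(1-\pi)\beta^2(\theta-1)^2$. Hence $X=1-\theta$ is a geometric Brownian motion:
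\[
dX_t=-\lambda^2X_t\,dt-\varsigma X_t\,dW_t,\qquad X_0=1,\qquad\varsigma^2=(1-\pi)\eta\beta\lambda^2.
\]
The risk equals $R(0)X_t^2$, and $\bE X_t^2=e^{-(2\lambda^2-\varsigma^2)t}$. The first claim follows by monotone convergence. If $\alpha r>1$, then $\tau$ is the time at which $X$ hits $1+\alpha r$. Since $\kappa_\pi=1+2\lambda^2/\varsigma^2$, the process $X^{\kappa_\pi}$ is a martingale, and it tends to zero almost surely. Optional stopping gives the second claim.
\end{proof}

Letting $\pi\to0$ shows that neither the factor $2-\eta\beta$ in the rate nor the exponent $\kappa_\star$ in Theorem~\ref{th:gap} can be increased. The same holds for the exponent in Theorem~\ref{th:exit}, whose constant does not depend on $T$. If $\eta\beta>2$ and $\pi$ is small, the limit grows exponentially, so the conclusion of Theorem~\ref{th:main}(i) fails with any constant. Finally, $\cA(t)=R(0)/(1+\lambda^2t)$ in this example. Given $t>1/\beta$, the choice $\pi=1/(\beta t)$ makes the limit at least $2e^{-2}\cA(t)$. The benchmark $\cA(t)$ is thus attained up to a constant.

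\begin{proposition}[Output scale]\label{prop:scale}
Give both samples probability $\frac12$. Let $h(\omega)=(\sqrt\beta\,\omega,L\omega^2/2)$ and $y=(\sqrt\beta\,b,0)$ with $b>0$. Assumption~\ref{as:model} holds with $r_0=\sqrt\beta/L$. For all $\alpha\ge Lb/\sqrt\beta$ and $T>0$,
\[
\inf_{\omega\in\bR}R(\alpha h(\omega))\ge\frac1{128}\Big(\frac{LB_T\sqrt T}\alpha\Big)^2\cA(T).
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:scale}]
The risk is $\frac14\beta(\theta-b)^2+L^2\theta^4/(16\alpha^2)$. It is at least $L^2b^4/(256\alpha^2)$, by the first term if $\theta\le b/2$ and by the second otherwise. On the other hand, $B_T\le b$ and $\cA(T)\le b^2/(2T)$.
\end{proof}

So when $\alpha$ is much smaller than $LB_T\sqrt T$, there may be no parameter at all whose risk is comparable to $\cA(T)$.

\section{Conclusion}
In the lazy regime, SGLD competes with the best regularized tangent model under the step size condition $\eta\beta<2$, whatever the spectrum of the kernel. A positive smallest eigenvalue adds exponential decay and an infinite horizon. For the squared loss, the bounds are optimal in the senses described in Section~\ref{sec:sharp}. Two questions remain open here. For general convex losses, the results of \citet{sk} suggest that the extra power of $t$ in Theorem~\ref{th:main}(ii) can be reduced to logarithms. It would also be useful to have Proposition~\ref{prop:mono} for discrete SGD.

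\begin{thebibliography}{99}
\bibitem[Attia et al.(2025)]{attia} A.~Attia, M.~Schliserman, U.~Sherman and T.~Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
\bibitem[Boix-Adser\`a and Littwin(2023)]{bl} E.~Boix-Adser\`a and E.~Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.
\bibitem[Cao et al.(2024)]{cgs} D.~Cao, Z.-C.~Guo and L.~Shi. Generalization analysis of online stochastic gradient descent for overparameterized two-layer neural networks. arXiv:2407.07670, 2024.
\bibitem[Chizat et al.(2019)]{cob} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Derezi\'nski and Dong(2026)]{dd} M.~Derezi\'nski and X.~Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
\bibitem[Gess and Heydecker(2026)]{gh} B.~Gess and D.~Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.
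\bibitem[G\"urb\"uzbalaban et al.(2021)]{gsz} M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli and L.~Zhu. The heavy-tail phenomenon in SGD. \emph{ICML}, 2021.
\bibitem[Ji and Telgarsky(2020)]{jt} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem[Jiao and Keller-Ressel(2024)]{jkr} Z.~Jiao and M.~Keller-Ressel. Emergence of heavy tails in homogenized stochastic gradient descent. arXiv:2402.01382, 2024.
\bibitem[Li et al.(2019)]{lte} Q.~Li, C.~Tai and W.~E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. \emph{JMLR}, 20, 2019.
\bibitem[Liu et al.(2023)]{aiming} C.~Liu, D.~Drusvyatskiy, M.~Belkin, D.~Davis and Y.-A.~Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
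\bibitem[Lugosi and Nualart(2024)]{ln} G.~Lugosi and E.~Nualart. Convergence of continuous-time stochastic gradient descent with applications to deep neural networks. arXiv:2409.07401, 2024.
\bibitem[Lunardi(1995)]{lunardi} A.~Lunardi. \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser, 1995.
\bibitem[Nitanda and Suzuki(2021)]{ns} A.~Nitanda and T.~Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. \emph{ICLR}, 2021.
\bibitem[Oberweis and Cayci(2025)]{oc} N.~Oberweis and S.~Cayci. Convergence of stochastic gradient Langevin dynamics in the lazy training regime. arXiv:2510.21245, 2025.
\bibitem[Richards and Kuzborskij(2021)]{rk} D.~Richards and I.~Kuzborskij. Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel. arXiv:2107.12723, 2021.
\bibitem[Schertzer and Pillaud-Vivien(2024)]{spv} A.~Schertzer and L.~Pillaud-Vivien. Stochastic differential equations models for least-squares stochastic gradient descent. arXiv:2407.02322, 2024.
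\bibitem[Schliserman and Koren(2026)]{sk} M.~Schliserman and T.~Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
\bibitem[Shamir and Zhang(2013)]{sz} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Varre et al.(2021)]{varre} A.~Varre, L.~Pillaud-Vivien and N.~Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. \emph{NeurIPS}, 2021.
\bibitem[Zhou et al.(2026)]{zhou} J.~Zhou, P.~Wang, D.~Wagner, Y.~Lei, M.~Kloft and Y.~Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.
\end{thebibliography}

\appendix
\section{Comparison to Prior Work}\label{app:comp}
In our notation, and with minimal risk zero, Assumption~2 of \citet{oc} states that
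\begin{equation}\label{eq:oc}
\frac\eta{\alpha^2}\Tr\big(\Sigma\,\nabla^2_\omega R(\alpha h)\big)\le2m\lambda^2R(\alpha h)
\end{equation}
on the lazy ball. To see what this requires, take a smooth scalar model and the squared loss on $n\ge2$ equally weighted samples, so that $m=1$. Let $\omega^\star$ be an interpolating point inside the ball at which the kernel is at least $\lambda^2\Id$. Put $a_i=\nabla h_{x_i}(\omega^\star)$ and $H_\star=\frac1n\sum_ia_ia_i^T$.

Since $Dh(\omega^\star)$ is onto, we can approach $\omega^\star$ through points whose residual is $s$ on sample $i$ and zero on the others. At these points $2R=s^2/n$. As $s\to0$, we have $s^{-2}\Sigma\to\frac{n-1}{n^2}a_ia_i^T$ and $\alpha^{-2}\nabla_\omega^2R\to H_\star$. So \eqref{eq:oc} forces $\eta\,a_i^TH_\star a_i\le\frac n{n-1}\lambda^2$ for every $i$. Using $a_i^TH_\star a_i\ge\lambda^2|a_i|^2$, and separately averaging over $i$ with $\lambda^2\le\Tr(H_\star)/n$, we find
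\[
\eta\max_i|a_i|^2\le\frac n{n-1},\qquad\eta\le\frac{\Tr H_\star}{(n-1)\Tr(H_\star^2)}.
\]
For $n\ge3$, the first inequality implies our step size condition at $\omega^\star$. The second shows that, when the top eigenvalue of the kernel is comparable to $\beta$, condition \eqref{eq:oc} allows only $\eta\beta=\cO(1/n)$. At such step sizes, our exit exponent $\kappa_\star$ is at least of order $n$. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
&\citet{oc}&This work\\
\hline
kernel&positive definite&arbitrary\\
step size&condition \eqref{eq:oc}&$\eta\beta<2$\\
risk, degenerate kernel&not covered&$C\cA(t)$ for $t\le T$\\
risk, non-degenerate kernel&$R(0)e^{-\lambda^2t}$&$C\cA(t)e^{-(1-\eps)(2-\eta\beta)\lambda^2t}$\\
exit probability&$\cO(\alpha^{-1})$&$\cO(\alpha^{-\kappa})$, $\kappa<1+2/(\eta\beta)$\\
$L^1$ remainder&$\cO(\alpha^{-1/q})$, $q>1$&$\cO(\alpha^{2-\kappa})$\\
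\hline
\end{tabular}
\caption{The two sets of results for the squared loss. Recall that $\cA(t)\le R(0)$. The last row uses the global hypotheses of Theorem~\ref{th:L1} and is an improvement when $\eta\beta<1$.}
\label{tab}
\end{table}

The formulations differ in a few further respects.
\begin{itemize}
\item \citet{oc} let each loss act on the whole output space. This is the case of our setting in which $h_x$ does not depend on $x$.
\item Assumption~\ref{as:gap} makes interpolation explicit. Their exit estimate also uses that the per-sample gradients vanish at $h^\star$. Likewise, their $L^1$ estimate uses the curvature bound after time $\tau$, which is why Theorem~\ref{th:L1}(b) states it globally.
\item Our Lipschitz condition is imposed sample by sample. On a finite training set it is equivalent to theirs, up to a factor of at most $\sqrt n$ in $L$.
\item The radius in Theorem~\ref{th:gap} is a fraction $c\sqrt m$ of $\lambda/L$. The exit bound carries over to every larger ball.
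\item Our prefactors are not optimized. In particular, the prefactor $2\beta B^2$ for general losses can exceed their $R(0)$.
\end{itemize}

\section{Applicability Proofs for Shallow Neural Networks}\label{app:snn}
\begin{proof}[Proof of Corollary~\ref{cor:snn}]
The gradient of $h_x$ with respect to $\omega_j$ is $N^{-1/2}c_j\tanh'(\omega_j^T\xi_x)\xi_x$. Since $|\tanh'|\le1$ and $|\tanh''|\le1$, Assumption~\ref{as:model} holds with $\beta=1$, $L=N^{-1/2}$ and $r_0=\infty$. Also $\|h\|\le2\sqrt N$. The coefficients of \eqref{eq:SDE} are bounded and continuous, so weak solutions exist for all time.

Take $T=t$ and $r=c\sqrt{N/t}$, with $c$ from Theorem~\ref{th:main} for $\eps=1$. Then
\[
\Big(\frac{B_t}{\alpha r}\Big)^2=\frac{tB_t^2}{c^2\alpha^2N}.
\]
If $\alpha r\ge2B_t$, combine Theorems~\ref{th:main}(i), \ref{th:exit} and~\ref{th:L1}(a). Otherwise $tB_t^2/(\alpha^2N)>c^2/4$, and the claim follows from $R(\alpha h)\le2R(0)+4\alpha^2N$ by enlarging $C$.
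\end{proof}

The usual random feature computation shows that $\cA(t)$ is small for natural population problems. Suppose that $c_j=\pm1$, that the $\omega_{0,j}$ are independent copies of a random vector $w$, and that
\[
y_x=\bE_w[\tanh'(w^T\xi_x)\,\xi_x^Tv(w)],\qquad\bE_w|v(w)|^2\le b^2.
\]
For $z_j=c_jv(\omega_{0,j})/\sqrt N$, the function $Jz$ is an average of $N$ independent unbiased estimates of $y$, each with second moment at most $b^2$. Therefore
\[
\bE_{\omega_0}\cA(t)\le\frac{b^2}{2N}+\frac{b^2}{2t}.
\]
This holds for every input distribution on the unit ball, although $K$ has rank at most $Nd$.

\section{Applicability Proofs for Deep Neural Networks}\label{app:dnn}
\begin{proof}[Proof of Corollary~\ref{cor:dnn}]
The network is a composition of $C^2$ maps, so it is $C^2$ jointly in its input and its parameters. Its second derivative in $\omega$ is therefore bounded by some $L>0$ on the product of a compact set containing the inputs and the ball $|\omega-\omega_0|\le1$. For every $r_0\le1$, Assumption~\ref{as:model} then holds with this $L$ and
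\[
\beta=\big(\operatorname{ess\,sup}_x\|J_x\|+Lr_0\big)^2.
\]
As $r_0\downarrow0$, this tends to $\operatorname{ess\,sup}_x\|J_x\|^2$. Hence Assumption~\ref{as:step} holds for all sufficiently small $r_0$.
\end{proof}

\end{document}
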